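\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Hp}{\mathcal H_p}
\newcommand{\tq}{\tilde q}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The fastest rate for the tail index in the cosine regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the log-quantile function is, on the whole unit interval, a Pareto term plus a cosine polynomial of degree at most $p$, where $p$ is fixed and known. Regression estimators of the tail index are known to converge at rate $\sqrt n$ at the regular distributions of this model. We show that for every $p\ge2$ the fastest local rate in the model is exactly $n^2$, while for $p=1$ it is $n$. The two-point lower bound of order $n^{-2}$ holds uniformly over the model and for all sample sizes. Every distribution has an optimal local rate $n^\kappa$, with $\kappa\in[1/2,1]\cup\{2\}$, and one minimum distance estimator attains all these rates. Exponents above $1/2$ occur only on the boundary of the model, where the density has poles. At regular distributions close to the fastest ones, every fixed weighted least squares estimator can be improved by an arbitrarily large factor when $p\ge2$.
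\end{abstract}

\begin{keyword}
tail index, local minimax rate, Hellinger distance, nonregular model, snake polynomial.
\end{keyword}

\end{frontmatter}

\section{Introduction and main results}

Consider independent, identically distributed positive observations $X_1,\ldots,X_n$ with quantile function $Q$ and order statistics $X_{1,n}\le\cdots\le X_{n,n}$. Their tail index is $\alpha>0$ if $Q(1-s)=s^{-\alpha}L(s)$, where $L$ varies slowly at zero. The estimators of Hill (1975), Pickands (1975) and Dekkers et al.\ (1989) use a vanishing fraction of the sample, and under the usual second order assumptions the optimal rates are slower than $\sqrt n$ (Hall and Welsh, 1984).

Holan and McElroy (2010) estimated Parzen's tail exponent by expanding the logarithm of a slowly varying factor in cosines. AL-Najafi and Viharos (2020) carried this idea over to $\alpha$. They assumed that $q(s):=\log Q(1-s)$ has the form
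\begin{equation}\label{model}
q(s)=-\alpha\log s+\theta_0+2\sum_{k=1}^p\theta_k\cos(2\pi ks),\qquad 0<s\le1,
\end{equation}
and fitted such an expression, with $\widetilde p>p$ cosines, to the empirical log-quantiles on an interval $[a,b]\subset(0,1)$, using a weight function $R$. Under regularity conditions, their estimator satisfies
\begin{equation}\label{wls}
\sqrt n(\widehat\alpha_n^{(W)}-\alpha)\overset{D}{\longrightarrow}N(0,V),\qquad
V=\operatorname{Var}\int_a^bG_R(s)q'(s)B(s)\,ds.
\end{equation}
Here $B$ is a Brownian bridge, and $G_R$ is a bounded function, determined by $a,b,R,\widetilde p$, with $\int_a^bG_R(s)\log(1/s)\,ds=1$. The extended version by AL-Najafi et al.\ (2021) also treats consistency. We ask how far the rate in (\ref{wls}) can be improved by any estimator, at any distribution of the form (\ref{model}).

Fix $p\ge1$. Let $\Hp$ be the vector space of all functions (\ref{model}) with real coefficients. For $h\in\Hp$ write $\alpha(h)$ for the coefficient of $-\log s$ and $\|h\|$ for the Euclidean norm of the coefficient vector. Since quantile functions are monotone, the model is the convex cone
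\[
\Theta_p:=\{q\in\Hp:\ \alpha(q)>0,\ q'\le0\text{ on }(0,1]\}.
\]
The regularity conditions that (\ref{wls}) imposes on the distribution hold exactly on the subset $\Theta_p^\circ$ where $q'<0$ throughout. We call a zero of $q'$ a \emph{flat point}. A function $q\in\Theta_p$ has finitely many flat points $s_1,\ldots,s_m\in(0,1)$, and each produces a pole of the density. At $s_i$ the function $q-q(s_i)$ vanishes to an odd order $d_i\ge3$. Put $N:=\sum_{i=1}^m(d_i-1)$.

Let $P_q$ denote probability under $q$, let $f_q$ be the density of $\log X_1$, and set $H^2(q,\tq):=\int(f_q^{1/2}-f_{\tq}^{1/2})^2$. If $H^2(q,\tq)\le1/n$, then Le Cam's two-point inequality shows that every estimator $\widetilde\alpha_n$ satisfies
\begin{equation}\label{lecam}
\max_{g\in\{q,\tq\}}P_g\Big(|\widetilde\alpha_n-\alpha(g)|\ge\tfrac12|\alpha(\tq)-\alpha(q)|\Big)\ge\frac1{16}.
\end{equation}
Thus the accuracy that can be reached at $q$ without superefficiency is limited by
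\[
\omega_n(q):=\sup\{|\alpha(\tq)-\alpha(q)|:\ \tq\in\Theta_p,\ H^2(q,\tq)\le1/n\}.
\]
This is the modulus of Donoho and Liu (1991), localized at one distribution as in Cai and Low (2015).

It is classical that jumps and poles of a density allow rates faster than $\sqrt n$; see Le Cam (1973), Ibragimov and Has'minskii (1981), and Lin et al.\ (2019) for Hellinger information in multiparameter models. A location parameter, for instance, can be estimated at rate $n^d$ from a pole of the form $|x|^{-1+1/d}$. Compton and Valiant (2025) used counts in intervals to attain the two-point bound for location adaptively, up to logarithmic factors, for symmetric log-concave mixtures. These works do not determine $\omega_n(q)$. Here the poles are tied together by (\ref{model}) and by monotonicity, and they disappear under arbitrarily small perturbations. We know of no published lower bound for $\alpha$ in (\ref{model}), and of no estimator in this model with a rate faster than $\sqrt n$.

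Our estimator is of minimum distance type, and it too compares counts in intervals with their expectations. For $q\in\Theta_p$ set
\[
\Delta_q(t):=\frac1n\#\{j\le n:\log X_j\ge q(t)\}-t,\qquad 0<t\le1.
\]
Let $\mathcal A(q)$ be the finite set of pairs $(d,z)$ such that $d$ is odd, $3\le d\le p+2$, $z\in(0,1)$ and $q^{(d-1)}(z)=0$. To each pair attach the scale
\begin{equation}\label{scale}
r=r_n(q,d,z):=\frac1n+\max_{1\le j\le d-2}|q^{(j)}(z)|^{1/(d-j)}.
\end{equation}
With an empty maximum read as zero, define
\begin{align*}
D_n(q):={}&\sqrt n\sup_t|\Delta_q(t)|+n|\log X_{1,n}-q(1)|\\
&+\max_{(d,z)\in\mathcal A(q)}\ \sup_t\frac{\sqrt n\,r^{1/4}|\Delta_q(t)-\Delta_q(z)|}{(r+|t-z|)^{3/4}}.
\end{align*}
Choose $\widehat q_n\in\Theta_p$ with $D_n(\widehat q_n)\le\inf_{\Theta_p}D_n+1$, and put
\[
\widehat\alpha_n:=\alpha(\widehat q_n).
\]
A universally measurable choice exists by the Jankov--von Neumann theorem, and our bounds hold for every choice. The estimator depends only on $p$ and the data.

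\medskip
The rate at $q$ is governed by two conditions on its flat points:

\medskip\noindent
$(Z_1)$ If $h\in\Hp$ has a zero of multiplicity at least $d_i-1$ at every $s_i$, and $h(1)=0$, then $h=0$.

\smallskip\noindent
$(Z_2)$ If $h\in\Hp$ has a zero of multiplicity at least $d_i-1$ at every $s_i$, then $h=0$.

\medskip
Clearly $(Z_2)$ implies $(Z_1)$. As $\dim\Hp=p+2$, condition $(Z_1)$ requires $N\ge p+1$, and $(Z_2)$ requires $N\ge p+2$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity for large $n$.

The first theorem gives a lower bound whose exponent does not depend on $p$ or on the orders of the flat points.

\begin{thm}\label{t1}
For every $p\ge1$ there is a constant $c_p>0$ such that
\[
\omega_n(q)\ge c_p\,\alpha(q)\,n^{-2}\qquad\text{for all }q\in\Theta_p\text{ and }n\ge1.
\]
For $q\in\Theta_p^\circ$ this remains true if the supremum defining $\omega_n(q)$ is restricted to $\Theta_p^\circ$.
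\end{thm}

The second shows that $\widehat\alpha_n$ attains the order of the two-point bound at every point of the model, and that no rate lies strictly between $n$ and $n^2$.

\begin{thm}\label{t2}
For every $q\in\Theta_p$ there is a rational number $\kappa$ such that $\omega_n(q)\asymp n^{-\kappa}$. For every sequence $q_n\in\Theta_p$ with $H^2(q,q_n)=O(1/n)$,
\[
\widehat\alpha_n-\alpha(q_n)=O_P(n^{-\kappa})\qquad\text{under }P_{q_n}.
\]
Moreover,
\begin{enumerate}
\item[(i)] $\kappa=2$ if $(Z_2)$ holds, and $1/2\le\kappa\le1$ if it fails;
\item[(ii)] $\kappa=1$ if $(Z_1)$ holds and $(Z_2)$ fails;
\item[(iii)] $\kappa=1/2$ if $N\le p$, in particular if $q\in\Theta_p^\circ$.
\end{enumerate}
\end{thm}

The third shows that the rate $n^2$ occurs, and describes how it is approached by distributions to which (\ref{wls}) applies.

\begin{thm}\label{t3}
For every $p\ge2$ there is a $q^*\in\Theta_p$ with $\alpha(q^*)=1$ and exactly $p$ flat points, all of order $3$, which satisfies $(Z_2)$. Put $\mathcal B_\delta:=\{q\in\Theta_p^\circ:\|q-q^*\|\le\delta\}$. There are $c,\delta_0>0$ with the following properties.
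\begin{enumerate}
\item[(i)] If $n^{-2}\le\delta\le\delta_0$, then every estimator $\widetilde\alpha_n$ satisfies
\[
\sup_{q\in\mathcal B_\delta}P_q\big(|\widetilde\alpha_n-\alpha(q)|\ge c\,\delta^{3/4}n^{-1/2}\big)\ge\frac1{16}.
\]
\item[(ii)] The estimator $\widehat\alpha_n$ satisfies
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{n^{-2}\le\delta\le\delta_0}\ \sup_{q\in\mathcal B_\delta}
P_q\big(|\widehat\alpha_n-\alpha(q)|>K\delta^{3/4}n^{-1/2}\big)=0.
\]
\end{enumerate}
\end{thm}

Section 2 gives examples, and Section 3 contains the proofs.

\section{Examples and comparison with weighted least squares}

The source of the fast rates can be seen at a flat point of order $3$. There a nearby member of the model looks like $y-\beta t-ct^3$, and consecutive observations correspond to steps of about $1/n$ in $t$. They reveal $y$ to within $n^{-3}$ and $\beta$ to within $n^{-2}$. More generally, Lemmas \ref{tight} and \ref{compare} show that a flat point of order $d$ supplies $d-1$ quantities that can be estimated at the rates $n^d,\ldots,n^2$. One might therefore expect arbitrarily fast rates for $\alpha$ when $p$ is large. The obstruction is Lemma \ref{count}. It implies that at most $p$ of these quantities have a rate faster than $n^2$, and that they can all be held fixed while $\alpha$ changes and $q$ stays monotone.

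For $p=1$, membership in $\Theta_1$ means that $1+2(\theta_1/\alpha)\,t\sin t\ge0$ on $(0,2\pi)$. This confines $\theta_1/\alpha$ to an interval, approximately $[-0.275,\,0.104]$. In its interior $\kappa=1/2$. At either endpoint Lemma \ref{count} gives $m=1$ and $N=2$, so $(Z_2)$ fails. If $h'(s_1)=0$, then $h$ is an affine function of $q$, and $h(s_1)=h(1)=0$ forces $h=0$. Hence $(Z_1)$ holds, and the fastest rate in $\Theta_1$ is $n$.

For $p=2$, Lemma \ref{count} leaves two possibilities. Either $N\le2$ and $\kappa=1/2$, or there are two flat points of order $3$, on opposite sides of $1/2$. In the second case $\kappa=2$, by the argument in the proof of Theorem \ref{t3}. As an illustration, one such function has $\theta_1\approx-0.24\alpha$ and $\theta_2\approx-0.14\alpha$, with flat points near $0.19$ and $0.60$.

Now fix $a,b,R,\widetilde p$. The variance $V$ in (\ref{wls}) is a nonnegative quadratic form on $\Hp$, and it vanishes only if $G_Rq'=0$ almost everywhere on $[a,b]$. Since $G_R\ne0$ on a set of positive measure and $q$ is analytic, this happens only for constant $q$. It follows that $V\ge c'\alpha(q)^2$ for some $c'>0$. Thus, for small fixed $\delta$, the error of $\widehat\alpha_n^{(W)}$ on $\mathcal B_\delta$ is of order $n^{-1/2}$, while the error of $\widehat\alpha_n$ is of order at most $\delta^{3/4}n^{-1/2}$, with constants independent of $\delta$. For $p\ge2$, then, no fixed choice of weights is within a bounded factor of the best accuracy on $\Theta_p^\circ$.

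These gains rely on (\ref{model}) holding exactly, and they depend on the known bound $p$. Regarded as an element of $\Theta_{2p}$, the function $q^*$ has $\kappa=1/2$ by Theorem \ref{t2}(iii). When $N>p$ and $(Z_1)$ fails, we characterize $\kappa$ by the finite-dimensional extremal problem (\ref{Omega}) but do not give it in closed form.

\section{Proofs of the theorems}

We use three known results. The first is the normal form of a degenerate critical point depending on parameters.

\begin{thm}[H\"ormander, 1983, Theorem 7.5.13]\label{normal}
Let $g(t,w)$ be real and smooth near $(t_0,w_0)\in\mathbb R\times\mathbb R^l$. Suppose that at this point $\partial_t^jg=0$ for $1\le j<d$ and $\partial_t^dg>0$. Then, near $(t_0,w_0)$,
\[
g(t,w)=\psi(t,w)^d+\sum_{j=0}^{d-2}\beta_j(w)\psi(t,w)^j
\]
with smooth real functions such that $\psi(t_0,w_0)=0$, $\partial_t\psi>0$, and $\beta_j(w_0)=0$ for $j\ge1$.
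\end{thm}

The second is the snake theorem.

\begin{thm}[Karlin, 1963; Karlin and Studden, 1966, Chapter II]\label{snake}
Let $g_1<0<g_2$ be continuous on a compact interval. There is a polynomial of degree at most $p-1$ which lies between $g_1$ and $g_2$ and equals them alternately at $p$ points $x_1<\cdots<x_p$.
\end{thm}

Call a set \emph{definable} if it is described by a first order formula over the reals built from equations and inequalities involving polynomials and restrictions of analytic functions to compact balls or boxes.

\begin{thm}[van den Dries, 1986]\label{puiseux}
If $\Omega:(0,1)\to(0,\infty)$ has a definable graph, then $\Omega(\lambda)\sim c\lambda^\kappa$ as $\lambda\downarrow0$, for some $c>0$ and some rational $\kappa$.
\end{thm}

\subsection{The number of flat points}

Let $q\in\Theta_p$ and $\alpha=\alpha(q)$. The function $sq'(s)$ is entire and equals $-\alpha$ at $0$ and at $1$. Also,
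\[
q'(s)+q'(1-s)=-\frac{\alpha}{s(1-s)},
\]
so $s$ and $1-s$ are never both flat. Hence the numbers $x_i:=\cos(2\pi s_i)$ are distinct and lie in $(-1,1)$. Label the flat points so that $x_1<\cdots<x_m$, and let $\sigma_i$ be the sign of $1/2-s_i$. A \emph{block} is a maximal run of consecutive indices with the same $\sigma_i$. Let $\nu$ be the number of blocks.

The functions $h\in\Hp$ with $\alpha(h)=0$ are the polynomials of degree at most $p$ in $x=\cos(2\pi s)$, and $x$ is a local coordinate at each $s_i$. By Hermite interpolation we can therefore prescribe initial segments of their Taylor expansions at the $s_i$, and the value $h(1)$ if desired, provided that there are at most $p+1$ conditions in total.

\begin{lem}\label{count}
We have $N-\nu\le p$. In particular, $\sum_i(d_i-2)=N-m\le p$. Furthermore, there is an $h_0\in\Hp$ with $\alpha(h_0)=0$ which has a zero of multiplicity exactly $d_i-2$ at each $s_i$, with $h_0^{(d_i-2)}(s_i)<0$.
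\end{lem}

\begin{proof}
We may assume $m\ge1$. Write $q(s)=-\alpha\{\log s+T(x)\}$ with $\deg T\le p$. For $x\in(-1,1)$ and $\vartheta=\arccos x$ put
\[
u_+(x):=\frac1{\vartheta\sin\vartheta},\qquad u_-(x):=\frac1{(2\pi-\vartheta)\sin\vartheta}.
\]
If $\sigma$ is the sign of $1/2-s$, then
\begin{equation}\label{envelope}
-q'(s)=2\pi\alpha\sin\vartheta\,\{u_\sigma(x)-\sigma T'(x)\}.
\end{equation}
So monotonicity of $q$ is equivalent to $-u_-\le T'\le u_+$, and $T'-\sigma_iu_{\sigma_i}$ has a zero of multiplicity $d_i-1$ at $x_i$.

Apply Poisson's formula for the strip $0<\operatorname{Re}\vartheta<\pi$ to the bounded harmonic functions $\operatorname{Re}(\vartheta+\eps)^{-1}$ and $\operatorname{Re}(2\pi-\vartheta)^{-1}$, and let $\eps\downarrow0$. This gives
\begin{align*}
u_+(x)&=\frac1{2(1-x)}+\int_0^\infty\frac{dv}{(\pi^2+v^2)(\cosh v+x)},\\
u_-(x)&=\int_0^\infty\frac{2\,dv}{(4\pi^2+v^2)(\cosh v-x)}+\int_0^\infty\frac{dv}{(\pi^2+v^2)(\cosh v+x)}.
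\end{align*}
On an open interval not containing $y$, the function $|x-y|^{-1}=\int_0^\infty e^{-v|x-y|}dv$ has the form $\int e^{\gamma x}\mu(d\gamma)$, with $\mu$ a nonzero, positive, absolutely continuous measure. This form is preserved by products and positive mixtures, and it makes all derivatives of even order strictly positive. (This is the positivity behind the theorem of Hunter (1977) on complete symmetric polynomials.) Consequently,
\begin{equation}\label{even}
\frac{d^{2l}}{dx^{2l}}\ \frac{u_\pm(x)}{\prod_j|x-y_j|}>0,\qquad l=0,1,\ldots,
\end{equation}
on every open subinterval of $(-1,1)$ that contains none of the finitely many real points $y_j$.

For the $k$th block, let $W_k$ be the product of the factors $(x-x_i)^{d_i-1}$ over the block, with one linear factor removed. Each $W_k$ has odd degree, and $W:=W_1\cdots W_\nu$ has degree $N-\nu$. Suppose that $N-\nu\ge p+1$. Then $\deg W\ge\deg T'+2$, so the residues of $T'/W$ add up to zero.

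The sum of the residues in the $k$th block is the divided difference of $T'W_k/W$ at the zeros of $W_k$. Let $\sigma$ be the sign of this block. In the divided difference we may replace $T'$ by $\sigma u_\sigma$. On the convex hull of the block, $W/W_k$ has sign $(-1)^{\nu-k}$, because every $W_j$ has odd degree. The divided difference has even order, so it is a positive multiple of a derivative of even order at a point of this hull. By (\ref{even}) it is nonzero, with sign $\sigma(-1)^{\nu-k}$. The signs of the blocks alternate, so this sign is the same for all $k$. This contradiction proves $N-\nu\le p$.

For the last assertion, multiply $\prod_i(x-x_i)^{d_i-2}$ by the factor $x-(x_i+x_{i+1})/2$ for every $i$ with $\sigma_i=\sigma_{i+1}$. The result has degree $(N-m)+(m-\nu)\le p$ and changes sign at each of its zeros. It crosses zero in the same direction at $x_i$ and $x_{i+1}$ exactly when $\sigma_i=\sigma_{i+1}$. After a change of sign if necessary, it crosses upwards at $x_i$ exactly when $\sigma_i=+1$. Since $dx/ds$ has sign $-\sigma_i$ at $s_i$, substituting $x=\cos(2\pi s)$ gives $h_0$.
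\end{proof}

\subsection{Proof of Theorem \ref{t1}}

In this subsection and the next, $q^*$ is an arbitrary fixed element of $\Theta_p$, and $s_i,d_i,m,N$ refer to $q^*$. We work in a sufficiently small closed ball $U\subset\Hp$ about $q^*$. The positive constants $c,C$ may depend on $p$ and $q^*$, and may change from line to line.

Theorem \ref{normal}, applied to $(t,q)\mapsto-q(t)$, gives compact intervals $I_i\subset(0,1)$ about the $s_i$ such that
\begin{equation}\label{nf}
-q(t)=A_{i,q}(\psi_{i,q}(t)),\qquad t\in I_i,\ q\in U.
\end{equation}
Here $\psi_{i,q}'\ge c$, and $A_{i,q}(v)$ is a monic polynomial of degree $d_i$ without a term $v^{d_i-1}$. Both depend smoothly on $q$. Also $\psi_{i,q^*}(s_i)=0$ and $A_{i,q^*}(v)=v^{d_i}-q^*(s_i)$. We may assume that $|q^{(d_i)}|\ge c$ on $I_i$.

If $U$ is small, then $-sq'(s)\ge c$ outside given neighbourhoods of the $s_i$, and $A_{i,q}'>0$ outside a given neighbourhood of $0$. Therefore $q\in U$ belongs to $\Theta_p$ if and only if all $A_{i,q}'\ge0$ on $\mathbb R$, and to $\Theta_p^\circ$ if and only if all $A_{i,q}'>0$ on $\mathbb R$.

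\begin{lem}\label{hell}
Let $q,\tq\in\Theta_p\cap U$ and $\eta\ge0$. If
\begin{equation}\label{sandwich}
A_{i,q}(v-\eta)\le A_{i,\tq}(v)\le A_{i,q}(v+\eta)\qquad\text{for all $i$ and all }v\in\mathbb R,
\end{equation}
then $H^2(q,\tq)\le C\big(\|\tq-q\|^2+|\tq(1)-q(1)|+\eta\big)$.
\end{lem}

\begin{proof}
We may assume $\eta\le1$. Put $h=\tq-q$ and $q_\eps=q+\eps h$ for $0\le\eps\le1$. The survival function of $\log X_1$ under $q_\eps$ is $q_\eps^{-1}$. Differentiating it in $\eps$ and then in $y$, we get
\[
\partial_\eps\log f_{q_\eps}(y)=-(h/q_\eps')'\big(q_\eps^{-1}(y)\big).
\]
Let $\mathcal Y$ be a Borel set lying above $\max\{q(1),\tq(1)\}$ and containing no critical value of any $q_\eps$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{score}
\int_{\mathcal Y}\big(f_{\tq}^{1/2}-f_q^{1/2}\big)^2\le\frac14\int_0^1\int_{q_\eps^{-1}(\mathcal Y)}\big\{(h/q_\eps')'(s)\big\}^2ds\,d\eps.
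\end{equation}

Fix small intervals $\mathcal Y_i$ about the points $q^*(s_i)$. If $U$ is small, every $q_\eps$ maps a fixed neighbourhood of $s_i$ into $\mathcal Y_i$. Outside these neighbourhoods we have $-sq_\eps'(s)\ge c$, whence
\[
|(h/q_\eps')'(s)|\le C\|h\|(1+|\log s|).
\]
By (\ref{score}), the points above $\max\{q(1),\tq(1)\}$ and outside the $\mathcal Y_i$ contribute at most $C\|h\|^2$ to $H^2$. The points below this maximum contribute at most $C|h(1)|$, because the densities are bounded there.

It remains to treat $\mathcal Y_i$. Drop the index $i$ and change variables by $y=-A_{\tq}(v)$. Put $\chi=A_q^{-1}\circ A_{\tq}$ and $\ell_q=(\psi_q^{-1})'$. The function $\chi$ is continuous, increasing and smooth off a finite set, hence locally absolutely continuous. In the variable $v$ the two densities are $\ell_{\tq}(v)$ and $\ell_q(\chi(v))\chi'(v)$. Both $v$ and $\chi(v)$ stay in a small fixed interval about $0$, on which $\ell_q(v)$ is smooth in $(q,v)$ and bounded away from zero. By (\ref{sandwich}), $|\chi(v)-v|\le\eta$. Since $(\sqrt x-1)^2\le|x-1|$, the contribution of $\mathcal Y_i$ is at most
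\[
C(\|h\|+\eta)^2+C\int|\chi'(v)-1|\,dv.
\]
For $w\ne0$, the equation $\chi(v)-v=w$ says that $A_q(v+w)-A_{\tq}(v)=0$. The left side is a polynomial in $v$ with leading term $d\,w\,v^{d-1}$. So $\chi(v)-v$ takes each nonzero value at most $d-1$ times, and its values lie in $[-\eta,\eta]$. By Banach's indicatrix formula its total variation is at most $2(d-1)\eta$.
\end{proof}

The alternatives for the lower bounds are obtained by averaging two shifts of each $A_{i,q}$.

\begin{lem}\label{deform}
There is a linear subspace $\mathcal K\subset\Hp\times\mathbb R^m$ with the following properties.
\begin{enumerate}
\item[(a)] It contains $(h,0)$ whenever $h$ has a zero of multiplicity at least $d_i-1$ at every $s_i$. It also contains elements $w_0=(h_0,\gamma^0)$ and $w_1=(h_1,\gamma^1)$ such that $\alpha(h_0)=0$, $\alpha(h_1)=1$, and all components of $\gamma^0$ and $\gamma^1$ are positive.
\item[(b)] For $q\in\Theta_p$ close to $q^*$ and small $w=(h,\gamma)\in\mathcal K$, there are $\tq\in\Hp$ and $\tau\in\mathbb R^m$ with $\alpha(\tq)=\alpha(q)+\alpha(h)$ and
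\begin{equation}\label{rem}
\|(\tq-q,\tau)-w\|\le C\|w\|\big(\|w\|+\|q-q^*\|\big).
\end{equation}
If all $\tau_i\ge0$, then $\tq\in\Theta_p$ and $H^2(q,\tq)\le C\big(\|w\|+\sum_i\sqrt{\tau_i}\big)$. If in addition $q\in\Theta_p^\circ$, then $\tq\in\Theta_p^\circ$.
\end{enumerate}
\end{lem}

\begin{proof}
If $m=0$, take $\mathcal K=\Hp$ and $\tq=q+h$, and use Lemma \ref{hell}. Let $m\ge1$. For a polynomial $A$ and real $\tau$ define $S_\tau A:=\sum_{l\ge0}\tau^lA^{(2l)}/(2l)!$. Then
\begin{equation}\label{avg}
S_\tau A(v)=\tfrac12\{A(v+\sqrt\tau)+A(v-\sqrt\tau)\},\qquad\tau\ge0.
\end{equation}
Consider the smooth map
\[
\Phi(q;\tq,\tau):=\big(A_{i,\tq}-S_{\tau_i}A_{i,q}\big)_{i=1}^m,
\]
whose $i$th component is a polynomial of degree at most $d_i-2$. Note that $\Phi(q;q,0)=0$.

Let $J_ih$ be the derivative of $q\mapsto A_{i,q}$ at $q^*$ in the direction $h$. Differentiating (\ref{nf}) and using $A_{i,q^*}'(v)=d_iv^{d_i-1}$, we see that $J_ih$ is the Taylor polynomial of degree $d_i-2$ of $-h\circ\psi_{i,q^*}^{-1}$ at $0$. The derivative of $\Phi$ in $(\tq,\tau)$ at $(q^*;q^*,0)$ is
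\[
\dot\Phi(h,\gamma)=\Big(J_ih-\binom{d_i}2\gamma_iv^{d_i-2}\Big)_{i=1}^m.
\]
Let $\mathcal K$ be its kernel. The first assertion in (a) is immediate. For the function $h_0$ of Lemma \ref{count}, $J_ih_0$ is a positive multiple of $v^{d_i-2}$, and this gives $w_0$.

Since $\sum_i(d_i-2)\le p$, Hermite interpolation shows that $\dot\Phi$ is already surjective on $\{h:\alpha(h)=0\}\times\mathbb R^m$. So $\mathcal K$ contains an element with $\alpha(h)=1$. Adding a large multiple of $w_0$ to it gives $w_1$.

Choose a subspace $\mathcal E$ of $\{h:\alpha(h)=0\}\times\mathbb R^m$ on which $\dot\Phi$ is bijective. The implicit function theorem gives a smooth function $e(q,w)\in\mathcal E$ such that
\[
(\tq,\tau):=(q,0)+w+e(q,w)
\]
solves $\Phi(q;\tq,\tau)=0$. By uniqueness $e(q,0)=0$, and $\partial_we(q^*,0)=0$ because $w$ ranges over the kernel. This proves (\ref{rem}) and the formula for $\alpha(\tq)$.

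Suppose that all $\tau_i\ge0$. By (\ref{avg}), the derivative of $A_{i,\tq}=S_{\tau_i}A_{i,q}$ is nonnegative, and it is positive if $A_{i,q}'$ is. Also, (\ref{sandwich}) holds with $\eta=\max_i\sqrt{\tau_i}$. Lemma \ref{hell} now gives the bound on $H^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Apply Lemma \ref{deform} with $w=\eps w_1$. By (\ref{rem}), we have $0\le\tau_i\le C\eps$ for all $q\in\Theta_p$ in a neighbourhood of $q^*$ and all $0<\eps\le\eps_0$, with some $\eps_0>0$. We obtain $\tq\in\Theta_p$, lying in $\Theta_p^\circ$ if $q$ does, such that
\begin{equation}\label{alt}
\alpha(\tq)=\alpha(q)+\eps,\qquad H^2(q,\tq)\le C\sqrt\eps.
\end{equation}
The set $\{q\in\Theta_p:\alpha(q)=1,\ \theta_0=0\}$ is closed, and it is bounded because $-u_-\le T'\le u_+$. Finitely many of the above neighbourhoods cover it, so (\ref{alt}) holds on it with common constants $\eps_0$ and $C$. Take $\eps=c_pn^{-2}$, where $c_p=\min\{\eps_0,C^{-2}\}$. The general case follows because a map $q\mapsto c_1q+c_2$ with $c_1>0$ preserves $H$ and multiplies the tail index by $c_1$.
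\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{lem}\label{tight}
We have
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{q\in\Theta_p\cap U}P_q(D_n(q)>M)=0.
\]
\end{lem}

\begin{proof}
Under $P_q$ we may write $\log X_j=q(\xi_j)$ with independent uniform variables $\xi_j$. Then $\sqrt n\Delta_q$ is the uniform empirical process, so the first term of $D_n(q)$ is tight. The second is at most $Cn(1-\max_j\xi_j)$ when $\max_j\xi_j\ge1/2$, so it is tight as well.

For the third term we use the maximal inequality
\[
\mathbb E\sup_{|t-z|\le u}n|\Delta_q(t)-\Delta_q(z)|^2\le Cu,\qquad u>0,
\]
where $C$ is absolute. For $u\le1/2$ it follows from stationarity of the increments and Doob's inequality for the martingale $\Delta_q(t)/(1-t)$. For larger $u$ it follows from the Dvoretzky--Kiefer--Wolfowitz inequality. Split the range of $t$ into the sets where $2^kr\le r+|t-z|<2^{k+1}r$, $k\ge0$. The supremum belonging to a pair $(d,z)$ then has second moment at most
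\[
\sum_{k\ge0}\frac{r^{1/2}\,C2^{k+1}r}{(2^kr)^{3/2}}\le C.
\]
Finally, $s^{d-1}q^{(d-1)}(s)$ is entire, is bounded on $|s|\le2$ uniformly in $q\in U$, and has absolute value $(d-2)!\,\alpha(q)\ge c$ at $0$. By Jensen's formula, the number of pairs in $\mathcal A(q)$ is bounded on $U$.
\end{proof}

For $q\in U$, let $z_i(q)$ be the unique zero of $q^{(d_i-1)}$ in $I_i$. It is analytic in $q$, and $z_i(q^*)=s_i$. Lemma \ref{count} gives $d_i\le p+2$, so $(d_i,z_i(q))\in\mathcal A(q)$ for $q\in\Theta_p\cap U$. Put
\[
\Psi_{ij}(q):=q^{(j)}(z_i(q)),\quad0\le j\le d_i-2,\qquad r_i(q):=r_n(q,d_i,z_i(q)).
\]

We shall use the following observation. Let $q\in\Theta_p\cap U$ and $\tq\in\Theta_p$, and suppose that the Kolmogorov distance of their distributions is at most $\eps\le1/8$. For $t\in[1/4,3/4]$ we then have $\tq(t)=q(t')$ with $|t'-t|\le\eps$, so $|\tq(t)-q(t)|\le C\eps$. By the equivalence of norms on $\Hp$,
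\begin{equation}\label{kolm}
\|\tq-q\|\le C\eps.
\end{equation}

The next lemma is deterministic.

\begin{lem}\label{compare}
There is a closed ball $U_0\subset U$ about $q^*$ such that, for every $M$, there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, $q\in\Theta_p\cap U_0$ and $\tq\in\Theta_p$. If some sample satisfies both $D_n(q)\le M$ and $D_n(\tq)\le M$, then $\tq\in U$ and
\begin{gather*}
\|\tq-q\|\le Cn^{-1/2},\qquad|\tq(1)-q(1)|\le Cn^{-1},\\
|\Psi_{ij}(\tq)-\Psi_{ij}(q)|\le Cn^{-1/2}r_i(q)^{d_i-j-1/2}.
\end{gather*}
\end{lem}

\begin{proof}
Both distributions are within Kolmogorov distance $M/\sqrt n$ of the empirical one, so the first bound follows from (\ref{kolm}). The second follows from the middle term of $D_n$.

Fix $i$ and drop it from the notation. Write $z,r$ and $\tilde z,\tilde r$ for the quantities belonging to $q$ and $\tq$. By Taylor's formula and (\ref{scale}),
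\begin{equation}\label{taylor}
|q^{(l)}(t)|\le C(r+|t-z|)^{d-l},\qquad t\in I,\quad1\le l\le d,
\end{equation}
and likewise for $\tq$.

For $t\in I$ put $\phi(t):=P_{\tq}(\log X_1\ge q(t))$. Then $|\phi(t)-t|\le2M/\sqrt n$, and for large $n$ we have $\tq(\phi(t))=q(t)$. Counting the observations above this level in two ways gives $t+\Delta_q(t)=\phi(t)+\Delta_{\tq}(\phi(t))$. Hence
\[
\phi(t)=t+\zeta+e(t),
\]
where $\zeta:=\Delta_q(z)-\Delta_{\tq}(\tilde z)$ satisfies $|\zeta|\le2M/\sqrt n$, and
\[
e(t):=\{\Delta_q(t)-\Delta_q(z)\}-\{\Delta_{\tq}(\phi(t))-\Delta_{\tq}(\tilde z)\}.
\]
Set
\begin{gather*}
z':=\tilde z-\zeta,\qquad r_-:=\min\{r,\tilde r\},\qquad\rho:=\max\{r,\tilde r,|z'-z|\},\\
E:=n^{-1/2}r_-^{-1/4}\rho^{3/4}.
\end{gather*}
Since $r_-\ge1/n$,
\begin{equation}\label{Erho}
E/\rho\le(n\rho)^{-1/4}\le1.
\end{equation}
We have $|z'-z|\le C/\sqrt n$. So by choosing $U_0$ small, independently of $M$, and then $n_0$ large, we ensure that $\rho\le1$ and that $t$, $t+\zeta$ and $\phi(t)$ lie in $I$ whenever $|t-z|\le\rho$.

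For such $t$ we have $|\phi(t)-\tilde z|\le2\rho+|e(t)|$. The last term of $D_n$ therefore yields
\[
|e(t)|\le2ME\,\big(3+|e(t)|/\rho\big)^{3/4}.
\]
By (\ref{Erho}), this implies first $|e(t)|\le C\rho$ and then $|e(t)|\le CE$.

Consider $g(t):=\tq(t+\zeta)-q(t)=\tq(t+\zeta)-\tq(\phi(t))$ on $|t-z|\le\rho$. By (\ref{taylor}) for $\tq$, we have $|g|\le CE\rho^{d-1}$. Also $|g^{(d)}|\le Cn^{-1/2}\le CE/\rho$, because $r_-\le\rho\le1$. The interpolation inequality
\[
\rho^j\sup|g^{(j)}|\le C\big(\sup|g|+\rho^d\sup|g^{(d)}|\big)
\]
on this interval gives
\[
|g^{(j)}(z')|\le CE\rho^{d-1-j},\qquad0\le j\le d-1.
\]
For $j=d-1$ the left side equals $|q^{(d-1)}(z')|\ge c|z'-z|$. Thus $|z'-z|\le CE$. For $j\le d-2$ we now obtain, using (\ref{taylor}),
\begin{equation}\label{jets}
|\tq^{(j)}(\tilde z)-q^{(j)}(z)|\le|g^{(j)}(z')|+|q^{(j)}(z')-q^{(j)}(z)|\le CE\rho^{d-1-j}.
\end{equation}

It remains to compare $\rho$ with $r_-$. By (\ref{scale}), (\ref{Erho}), (\ref{jets}) and the subadditivity of roots,
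\[
\rho-r_-\le|\tilde r-r|+|z'-z|\le C\rho(E/\rho)^{1/d}\le C\rho(n\rho)^{-1/(4d)}.
\]
If $n\rho$ exceeds a suitable constant, then $\rho\le2r_-$. Otherwise $\rho\le C/n\le Cr_-$. In both cases $r_-$, $r$ and $\rho$ are comparable, so $E\le C(r/n)^{1/2}$. Now (\ref{jets}) is the required bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Write $q^*$ for the given point. For $q\in U_0$ define
\[
\Lambda(q):=\|q-q^*\|^2+|q(1)-q^*(1)|+\sum_{i=1}^m\sum_{j=0}^{d_i-2}|\Psi_{ij}(q)-\Psi_{ij}(q^*)|^{1/(d_i-j)}.
\]

\emph{Step 1: $H^2(q^*,q)\le C\Lambda(q)$ for $q\in\Theta_p\cap U_0$.} We may assume that $\lambda:=\Lambda(q)\le1$. Fix $i$, drop it from the notation, and put $v_0=\psi_q(z(q))$. We have $|q^{(j)}(z(q))|\le\lambda^{d-j}$ for $1\le j\le d-1$. The chain rule applied to $A_q=-q\circ\psi_q^{-1}$ gives $|A_q^{(j)}(v_0)|\le C\lambda^{d-j}$ for these $j$. Also $|A_q(v_0)-A_{q^*}(0)|\le\lambda^d$. Since $A_q^{(d-1)}(v_0)=d!\,v_0$, it follows that $|v_0|\le C\lambda$.

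Re-expanding $A_q$ about $0$, we find that the coefficient of $v^j$ in $A_q-A_{q^*}$ is $O(\lambda^{d-j})$ for $j\le d-2$. Hence
\[
|A_q(v)-A_{q^*}(v)|\le C\lambda(|v|+\lambda)^{d-1}.
\]
As $d$ is odd, $|(v\pm\eta)^d-v^d|\ge c\eta(|v|+\eta)^{d-1}$. So the pair $(q^*,q)$ satisfies (\ref{sandwich}) with $\eta=C\lambda$, and Lemma \ref{hell} applies.

\emph{Step 2: for fixed $K$ and large $n$, if $q\in\Theta_p$ and $H^2(q^*,q)\le K/n$, then $q\in U_0$ and $\Lambda(q)\le C_K/n$.} The Kolmogorov distance is at most $H$, so $q\in U_0$ by (\ref{kolm}). For every test between $q^*$ and $q$, the two error probabilities add up to at least
\[
\tfrac12\big(1-K/(2n)\big)^{2n}\ge e^{-K}/3.
\]
By Lemma \ref{tight} there is an $M$ such that $P_g(D_n(g)>M)<e^{-K}/6$ for all $g\in\Theta_p\cap U$ and all large $n$. Consequently the events $\{D_n(q^*)\le M\}$ and $\{D_n(q)\le M\}$ intersect. Apply Lemma \ref{compare} to the pair $(q^*,q)$, noting that $r_i(q^*)=1/n$.

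\emph{Step 3: existence and attainment of the rate.} Put
\begin{equation}\label{Omega}
\Omega(\lambda):=\sup\{|\alpha(q)-\alpha(q^*)|:\ q\in\Theta_p\cap U_0,\ \Lambda(q)\le\lambda\}.
\end{equation}
Steps 1 and 2 give $\Omega(c/n)\le\omega_n(q^*)\le\Omega(C/n)$ for large $n$. By Theorem \ref{t1}, the nondecreasing function $\Omega$ is positive. Its graph is definable, since the $\Psi_{ij}$ are analytic and $\Theta_p\cap U_0$ is described by the condition that $sq'(s)\le0$ for all $s\in[0,1]$. By Theorem \ref{puiseux}, $\Omega(\lambda)\sim c\lambda^\kappa$ with $\kappa$ rational. Hence $\omega_n(q^*)\asymp n^{-\kappa}$.

Let $H^2(q^*,q_n)=O(1/n)$. By Step 2, $\Lambda(q_n)\le C/n$, and so $r_i(q_n)\le C/n$. On the event $\{D_n(q_n)\le M-1\}$ we have $D_n(\widehat q_n)\le M$. Lemma \ref{compare} then gives $\widehat q_n\in U_0$ and $\Lambda(\widehat q_n)\le C_M/n$ for large $n$. Therefore
\[
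|\widehat\alpha_n-\alpha(q_n)|\le\Omega(C_M/n)+\Omega(C/n)=O(n^{-\kappa})
\]
on this event. By Lemma \ref{tight}, its probability is arbitrarily close to one for large $M$ and $n$.

\emph{Step 4: lower bounds for $\kappa$.} From $\|q-q^*\|^2\le\Lambda(q)$ we get $\kappa\ge1/2$. The derivative of $\Psi_{ij}$ at $q^*$ is $h\mapsto h^{(j)}(s_i)$, because $(q^*)^{(j+1)}(s_i)=0$ for $j\le d_i-2$. Thus $(Z_2)$ says that $\Psi=(\Psi_{ij})$ has an injective derivative at $q^*$. In that case
\begin{equation}\label{bilip}
\|\tq-q\|\le C|\Psi(\tq)-\Psi(q)|\qquad\text{for }q,\tq\text{ near }q^*.
\end{equation}
This gives $\|q-q^*\|\le C\Lambda(q)^2$, so $\kappa\ge2$. In the same way, $(Z_1)$ says that $q\mapsto(\Psi(q),q(1))$ has an injective derivative. This gives $\|q-q^*\|\le C\Lambda(q)$ and $\kappa\ge1$.

\emph{Step 5: upper bounds for $\kappa$.} Theorem \ref{t1} gives $\kappa\le2$.

Suppose that $(Z_2)$ fails. Then some $h\in\Hp$ with $\alpha(h)=1$ has a zero of multiplicity at least $d_i-1$ at every $s_i$. For $N\le p+1$ this follows from Hermite interpolation. For larger $N$, a nonzero function violating $(Z_2)$ cannot be a polynomial of degree at most $p$ in $x$, so it can be normalized to have $\alpha(h)=1$.

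Apply Lemma \ref{deform} with $q=q^*$ and $w=\eps(h,0)+K\eps^2w_0$. For small $\eps\le1/K$, the right side of (\ref{rem}) is at most $C\eps^2$, with $C$ independent of $K$. Fixing $K$ large, we get $0\le\tau_i=O(\eps^2)$. Thus $\tq\in\Theta_p$, $\alpha(\tq)=\alpha(q^*)+\eps$ and $H^2(q^*,\tq)=O(\eps)$. It follows that $\kappa\le1$.

Finally, let $N\le p$. By Hermite interpolation with $N+1$ conditions, the derivative at $q^*$ of
\[
q\mapsto(A_{1,q},\ldots,A_{m,q},q(1))
\]
is already surjective on $\{h:\alpha(h)=0\}$. The implicit function theorem gives a smooth curve $q_\eps$ through $q^*$ on which this map is constant and $\alpha(q_\eps)=\alpha(q^*)+\eps$. The curve lies in $\Theta_p$, and Lemma \ref{hell} with $\eta=0$ gives $H^2(q^*,q_\eps)\le C\eps^2$. Hence $\kappa\le1/2$. Together with Step 4 this proves (i)--(iii).
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}[\bf Construction of $q^*$]
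The polynomials of degree at most $p-1$ that lie between $-u_-$ and $u_+$ on $[-1/2,1/2]$ are bounded on $[-1,1]$ by a common constant $C_0$. Both $u_+$ and $u_-$ tend to infinity at $\pm1$. Choose a compact interval in $(-1,1)$, containing $[-1/2,1/2]$, outside which they exceed $C_0$. Theorem \ref{snake} on this interval gives a polynomial $T'$ of degree at most $p-1$ which lies between $-u_-$ and $u_+$ on all of $(-1,1)$ and touches them alternately at $p$ points.

Let $T$ be a primitive of $T'$ and put $q^*(s):=-\log s-T(\cos2\pi s)$. By (\ref{envelope}), $q^*\in\Theta_p$ and $\nu\ge p$. Since $N\ge2m\ge2\nu$ and $N-\nu\le p$, we get $m=\nu=p$ and $d_i=3$ for all $i$.

Suppose that $h(s_i)=h'(s_i)=0$ for all $i$. The function $h-\alpha(h)q^*$ is a polynomial of degree at most $p$ in $x$. Its derivative vanishes at the $p$ points $x_i$, so it is constant. But $q^*$ is strictly decreasing and $h$ has $p\ge2$ distinct zeros. Hence $h=0$, and $(Z_2)$ holds.
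\end{proof}

\begin{proof}[\bf Proof of (i)]
By interpolation at $p+1$ points, there is an $h\in\Hp$ with $\alpha(h)=1$ and $h(s_1)=\cdots=h(s_p)=h(1)=0$. Put $\eps_1=c_1\delta^{3/4}n^{-1/2}$. Then $\eps_1\le c_1\delta$, because $\delta\ge n^{-2}$. Consider
\[
q_\eps(s):=q^*(s)-\tfrac12\delta\log s+\eps h(s),\qquad0\le\eps\le\eps_1.
\]
If $c_1$ is small, then $\|q_\eps-q^*\|\le\delta$ and $-sq_\eps'(s)\ge-s(q^*)'(s)+\delta/4$. So $q_\eps\in\mathcal B_\delta$.

For $s=s_i+t$ in a fixed neighbourhood of $s_i$,
\[
|q_\eps'(s)|\ge c(t^2+\delta),\qquad|q_\eps''(s)|\le C(|t|+\delta),\qquad|h(s)|\le C|t|.
\]
Hence $|(h/q_\eps')'(s)|\le C/(t^2+\delta)$ there. Elsewhere this derivative is bounded by $C(1+|\log s|)$. All the $q_\eps$ have the same value at $1$ and no flat points, so (\ref{score}) applies to the whole support. It gives
\[
H^2(q_0,q_{\eps_1})\le C\eps_1^2\delta^{-3/2}=Cc_1^2/n\le1/n
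\]
for small $c_1$. The two tail indices differ by $\eps_1$, and (\ref{lecam}) proves (i).
\end{proof}

\begin{proof}[\bf Proof of (ii)]
Choose $\delta_0\le1$ so that the ball of radius $2\delta_0$ about $q^*$ lies in $U_0$ and (\ref{bilip}) holds on it. For $q\in\mathcal B_\delta$ and $n^{-2}\le\delta\le\delta_0$,
\[
r_i(q)=n^{-1}+|\Psi_{i1}(q)|^{1/2}\le C\sqrt\delta.
\]
On the event $\{D_n(q)\le M-1\}$, Lemma \ref{compare} and (\ref{bilip}) give, for all $n$ larger than a bound depending only on $M$,
\[
|\widehat\alpha_n-\alpha(q)|\le C|\Psi(\widehat q_n)-\Psi(q)|\le C_Mn^{-1/2}\max_ir_i(q)^{3/2}\le C_M\delta^{3/4}n^{-1/2}.
\]
The constants do not depend on $q$ or $\delta$, so (ii) follows from Lemma \ref{tight}.
\end{proof}

\section*{References}
\begingroup
\parindent=0pt \parskip=5pt

AL-Najafi, A., Stach\'o, L.L., Viharos, L., 2021. Regression estimators for the tail index. \emph{Acta Sci. Math. (Szeged)} \textbf{87}, 649--678.

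AL-Najafi, A., Viharos, L., 2020. Regression estimators for the tail index. arXiv:2002.12634.

Cai, T.T., Low, M.G., 2015. A framework for estimation of convex functions. \emph{Statist. Sinica} \textbf{25}, 423--456.

Compton, S., Valiant, G., 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dekkers, A.L.M., Einmahl, J.H.J., de Haan, L., 1989. A moment estimator for the index of an extreme-value distribution. \emph{Ann. Statist.} \textbf{17}, 1833--1855.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. \emph{Ann. Statist.} \textbf{19}, 633--667.

van den Dries, L., 1986. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} \textbf{15}, 189--193.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} \textbf{12}, 1079--1084.

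Hill, B.M., 1975. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} \textbf{3}, 1163--1174.

Holan, S.H., McElroy, T.S., 2010. Tail exponent estimation via broadband log density-quantile regression. \emph{J. Statist. Plann. Inference} \textbf{140}, 3693--3708.

H\"ormander, L., 1983. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, Berlin.

Hunter, D.B., 1977. The positive-definiteness of the complete symmetric functions of even order. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{82}, 255--258.

Ibragimov, I.A., Has'minskii, R.Z., 1981. \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

Karlin, S., 1963. Representation theorems for positive functions. \emph{J. Math. Mech.} \textbf{12}, 599--617.

Karlin, S., Studden, W.J., 1966. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.

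Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} \textbf{1}, 38--53.

Lin, Y., Martin, R., Yang, M., 2019. On optimal designs for nonregular models. \emph{Ann. Statist.} \textbf{47}, 3335--3359.

Pickands III, J., 1975. Statistical inference using extreme order statistics. \emph{Ann. Statist.} \textbf{3}, 119--131.

\endgroup
\end{document}
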